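# The asymptotic distribution of E-estimators for the binomial model: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

Ruckstuhl and Welsh (2001) stated a limit theorem for the E-estimator of a binomial parameter. They assumed that the population criterion has a unique interior minimum and, implicitly, positive one-sided second derivatives there. We work under these assumptions. When no ratio of true to fitted class probability equals a clipping constant, we obtain their theorem from one exact identity and Slutsky's lemma. When such ties are allowed, the theorem is false: it fails for binomial$(2,1/3)$ data with clipping constants 0 and 1. We show that every limit of the normalized estimator minimizes a random piecewise quadratic function. We identify the limiting distribution at the binomial model and, except in one degenerate configuration, away from it.

*AMS 2000 subject classifications.* Primary 62F12, 62F35.

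*Key words and phrases.* Asymptotic distribution, counterexample, E-estimation, likelihood disparity, minimum disparity estimation.

## 1. Introduction.

Let $Y_1,\ldots,Y_n$ be drawn independently from a probability function $f$ on $\{0,\ldots,m\}$, and let $f_n(k)$ be the relative frequency of class $k$. We wish to fit the binomial probabilities

$$p_\pi(k)=\binom mk\pi^k(1-\pi)^{m-k}$$

without assuming that $f$ is binomial. Given constants $0\le c_1<1\le c_2\le\infty$, the E-estimator $\hat\pi$ of Ruckstuhl and Welsh [7] minimizes $H(\pi,f_n)$ over $[0,1]$, where

$$H(\pi,g)=\sum_{k=0}^m\rho\left(\frac{g(k)}{p_\pi(k)}\right)p_\pi(k).\tag{1.1}$$

Here $\rho(x)=x\log x$ on $[c_1,c_2]$, and $\rho$ is continued along its tangents outside this interval.

The main result of [7], its Theorem 1, says that the limiting distribution of $\hat\pi$ consists of two Gaussian halves. Their scales can differ only if there is a *tie*, that is, a class whose ratio of true to fitted probability falls on a clipping constant. Ties matter because every class is tied at the binomial model when $c_2=1$, the choice favored in [7]. Welz [11] proves asymptotic normality for a much wider family of estimators, but excludes ties and notes that they require a separate analysis.

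Our purpose is to give a simpler proof of the theorem. It cannot be proved in the generality in which it is printed, because its assertion about ties is false. We therefore give a very short proof when there are no ties, a counterexample when there are, and a replacement for the false assertion under the original hypotheses.

We set up the notation and state the claim of [7] in Section 2, and discuss earlier methods in Section 3. Our results are presented in Section 4 and their scope is reviewed in Section 5. The proofs are in the Appendix; they use no result from [7].

## 2. E-estimators.

A convex function is the supremum of its tangents, so

$$H(\pi,g)=\sum_{k=0}^m\ \sup_c\,\{(1+\log c)g(k)-c\,p_\pi(k)\},\tag{2.1}$$

where $c$ runs over the finite positive numbers in $[c_1,c_2]$. This formula also gives the limiting values of (1.1) at $\pi=0$ and $\pi=1$. It shows that $H$ is lower semicontinuous in $(\pi,g)$, so a minimizer exists; $\hat\pi$ may be any measurable choice.

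Let $s_\pi(k)=p_\pi'(k)/p_\pi(k)=(k-m\pi)/\{\pi(1-\pi)\}$ be the score. The function $u(x)=x\rho'(x)-\rho(x)$ simply clips its argument:

$$u(x)=\min\{\max(x,c_1),c_2\}.$$

For $0<\pi<1$, the estimating function is therefore

$$\eta(\pi,g)=\frac{\partial H(\pi,g)}{\partial\pi}=-\sum_{k=0}^m u\left(\frac{g(k)}{p_\pi(k)}\right)p_\pi(k)s_\pi(k).\tag{2.2}$$

Let $\pi_o$ be an interior minimizer of $H(\cdot,f)$, so that $\eta(\pi_o,f)=0$. Put $r_k=f(k)/p_{\pi_o}(k)$ and $s_k=s_{\pi_o}(k)$. We call class $k$ *free* if $c_1<r_k<c_2$, *tied* if $r_k=c_2$ or $r_k=c_1>0$, and *clipped* otherwise. We call it *informative* if $s_k\ne0$, which excludes at most the single class $k=m\pi_o$.

The set $\{k:c_1\le f(k)/p_\mu(k)\le c_2\}$ is a fixed set $A_+$ for all $\mu$ slightly above $\pi_o$, and a fixed set $A_-$ for all $\mu$ slightly below. Using $p_\pi''=(s_\pi^2+s_\pi')p_\pi$, we find that the right and left derivatives of $\eta(\cdot,f)$ at $\pi_o$ are

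$$J_\pm=b+\sum_{k\in A_\pm}f(k)s_k^2,\qquad\text{where }b=-\sum_{k=0}^m u(r_k)p_{\pi_o}''(k).$$

Put $\sigma_\pm^2=\operatorname{Var}_f\{s_{Y_1}I(Y_1\in A_\pm)\}$. The weight function of [7] is $w(x)=u(x)/x$, and substituting $xw'(x)=u'(x)-w(x)$ shows that the scales $V(\pi_o\pm)$ defined there are $\sigma_\pm/J_\pm$. Thus Theorem 1 of [7] asserts that, if $\pi_o$ is the unique minimizer and $H(\cdot,f)$ is convex near it, then

$$\Pr\left(n^{1/2}\frac{\hat\pi-\pi_o}{V_t}\le t\right)\to\Phi(t),\qquad V_t=\begin{cases}\sigma_+/J_+,&t>0,\\ \sigma_-/J_-,&t<0.\end{cases}\tag{2.3}$$

It also asserts (2.3) at $t=0$ when there are no ties.

Since $\pi_o$ is a minimum, $J_\pm\ge0$. The ratios in (2.3) require $J_\pm\ne0$, so the following condition adds nothing to the hypotheses of [7].

**Condition A.** *The function $H(\cdot,f)$ has a unique minimizer $\pi_o$ in $[0,1]$, this point is interior, and $J_+,J_->0$.*

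Local convexity need not be assumed. It follows from Condition A because $\eta(\cdot,f)$ is continuous and piecewise smooth.

Condition A always holds at the model $f=p_{\pi_*}$, $0<\pi_*<1$. To see this, subtract $g(k)-p_\pi(k)$ from each term of (2.1) to obtain

$$H(\pi,g)=\sum_{k=0}^m D\{p_\pi(k),g(k)\},\qquad D(p,q)=\sup_c\,\{q\log c+(1-c)p\}.\tag{2.4}$$

The function $D$ is nonnegative, vanishes at $p=q$ and is strictly increasing in $p\ge q$. If $c_2=1$, it vanishes for all $p\le q$. Hence $\pi_*$ is the unique minimizer. Moreover $b=0$ and $A_\pm$ contains all classes with $\pm s_k>0$, so $J_\pm>0$.

## 3. Relationship to other approaches.

**3.1. *Proofs of asymptotic normality.*** The argument in [7] establishes consistency by uniform convergence and inverts the event in (2.3) by monotonicity. It then expands the estimating function in the frequencies, applies the Berry–Esseen theorem, expands again in the parameter, and treats $t=0$ separately.

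Without ties, one can instead use the classical linearization for multinomial models (Birch [1], Lindsay [6]). The version closest to our problem is Theorem 2 of Welz [11], which rests on consistency, locally uniform convergence of the sample Hessian and a negligible Taylor remainder in the frequencies. The function $u$ appears there, shifted, as a residual adjustment function in the sense of [6].

Our proof needs neither the sample Hessian nor an expansion in the frequencies. Following an idea of Huber [4], we evaluate the *population* estimating function at the estimator. Because $u$ is piecewise linear, the result is an exact linear combination of the frequency errors. The only derivatives needed are $J_\pm$, and the same identity gives the rate of convergence in the presence of ties. Our consistency step is a compactness argument in the manner of Wald [10].

**3.2. *Nonsmooth criteria.*** Simpson, Carroll and Ruppert [9] found non-Gaussian limits for M-estimators with nonsmooth scores and discrete data. An M-estimating function is linear in $f_n$, so the possible positions of its corners do not depend on the data. The corners of (2.2) move with $f_n$, which is the source of the error in (2.3).

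Limits defined by random minimization problems are familiar from Shapiro [8], Dupačová [3] and Kim and Pollard [5], and our treatment of ties follows that pattern. Proving that a random minimizer is unique by differentiating in the random vector is also a known device; see Cox [2].

## 4. Asymptotic distribution.

Write $T_n=n^{1/2}(\hat\pi-\pi_o)$ and $Z_n=n^{1/2}(f_n-f)$. By the central limit theorem, $Z_n$ converges in distribution to $Z\sim N(0,\operatorname{diag}(f)-ff^T)$.

**4.1. *The Gaussian case.*** We begin with the result for which the theorem of [7] is most often needed.

**Theorem 1.** *Suppose that Condition A holds. Then $\hat\pi\to\pi_o$ almost surely and $T_n=O_p(1)$. If in addition no informative class is tied, then $J_+=J_-=J$, $\sigma_+=\sigma_-=\sigma$, and*

$$T_n=J^{-1}\sum_{k\ \mathrm{free}}s_kZ_n(k)+o_p(1)\ \to\ N(0,\sigma^2/J^2)$$

*in distribution. In that case, provided $\sigma>0$, (2.3) holds for every real $t$, with $V_0=\sigma/J$.*

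The proof is in Appendix A. Theorem 1 contains the tie-free part of Theorem 1 of [7], its assertion at $t=0$, and Corollary 1 of [7]. It also permits a tie at the class $m\pi_o$.

**4.2. *The effect of ties.*** The restriction on ties cannot be removed.

**Proposition 1.** *Let $m=2$, $c_1=0$, $c_2=1$ and $f=p_{1/3}$. Then all the hypotheses of Theorem 1 of [7] hold, with $\sigma_+/J_+=\sqrt{29}/15$ and $\sigma_-/J_-=\sqrt5/6$, but*

$$\Pr(\hat\pi\le\pi_o)\to0.646\ldots.$$

*Consequently (2.3) fails for all sufficiently small $t>0$, whatever positive constant is used for $V_t$.*

The proof, in Appendix B, is a direct calculation.

To describe the correct limit, define

$$\tau_k(y)=\begin{cases}y,&\text{if $k$ is free},\\ 0,&\text{if $k$ is clipped},\\ \min(y,0),&\text{if }r_k=c_2,\\ \max(y,0),&\text{if }r_k=c_1>0,\end{cases}$$

and

$$Q(h,z)=bh^2+\sum_{k:\,f(k)>0}\frac{[\tau_k\{z(k)-hf(k)s_k\}]^2}{f(k)}.$$

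**Theorem 2.** *Suppose that Condition A holds.*

(i) *If $(T_n,Z_n)\to(T,Z)$ in distribution along a subsequence, then $T$ minimizes $Q(\cdot,Z)$ almost surely.*

(ii) *If $b\ne0$ or some informative class is free, then $Q(\cdot,Z)$ almost surely has a unique minimizer, and $T_n$ converges in distribution to it.*

(iii) *If $f=p_{\pi_*}$ and $c_2=1$, then $T_n$ converges in distribution to the almost surely unique solution $h$ of largest absolute value of*

$$\sum_{k=0}^m s_k\{hf(k)s_k-Z(k)\}^+=0.\tag{4.1}$$

*If $m\pi_*$ is not an integer, (4.1) has only one solution.*

The proof is in Appendix C. We make three remarks on these results.

**Remark 1.** The step that fails in [7] is (B.2), which comes from expanding $w$ about $f(k)/p_{\pi_n}(k)$, where $\pi_n=\pi_o+n^{-1/2}Vt$. For a tied informative class and $t\ne0$, the derivative of $w$ does exist at this point. However, the corner is only of order $n^{-1/2}$ away, and the increment is of the same order. The remainder is therefore not negligible in general. Whether the class is clipped depends on the sign of $Z(k)-hf(k)s_k$, and not just on the sign of $h$.

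**Remark 2.** Formula (2.3) can still be correct in special tied cases. For example, when $m=1$ and $c_2=1$, equation (4.1) gives $h=Z(1)$. This is the limit for the sample proportion and agrees with (2.3).

**Remark 3.** The asymmetric confidence intervals in Remark 4 of [7] are derived from (2.3), so they lose that justification under ties. The Gaussian intervals for the tie-free case are unaffected.

## 5. Discussion.

Under Condition A, the E-estimator is always $n^{1/2}$-consistent, and it is asymptotically Gaussian when no informative class is tied. Both facts come from the single identity (A.1).

At the binomial model the limiting distribution is now determined for all $m$, $\pi_*$ and tuning constants. Theorem 1 gives the limit of the maximum likelihood estimator when $c_2>1$. Theorem 2(iii) gives the limit when $c_2=1$, and it can be simulated by solving a monotone piecewise linear equation.

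One configuration is only partly resolved: $f$ is not binomial, $b=0$ and no informative class is free. Then $Q(\cdot,Z)$ is convex and Theorem 2(i) confines every limit to its interval of minimizers. If that interval is not a single point, we do not determine which point is selected.

## APPENDIX

### A. Proof of Theorem 1.

We work on the event of probability one on which $f_n\to f$ and no class with $f(k)=0$ is observed. If $\hat\pi\to\mu$ along a subsequence, then along that subsequence lower semicontinuity gives

$$H(\mu,f)\le\liminf H(\hat\pi,f_n)\le\lim H(\pi_o,f_n)=H(\pi_o,f).$$

Hence $\mu=\pi_o$. It follows that $\hat\pi\to\pi_o$ and that $\eta(\hat\pi,f_n)=0$ for large $n$.

Subtracting this equation from $\eta(\hat\pi,f)$ and using (2.2), we obtain the exact identity

$$n^{1/2}\eta(\hat\pi,f)=\sum_{k=0}^m\theta_n(k)\,s_{\hat\pi}(k)\,Z_n(k).\tag{A.1}$$

Here $\theta_n(k)\in[0,1]$ is the slope of the chord of $u$ between $f(k)/p_{\hat\pi}(k)$ and $f_n(k)/p_{\hat\pi}(k)$, and may be chosen freely if these points coincide. Both points tend to $r_k$. For large $n$ we may therefore take $\theta_n(k)=1$ for free classes and $\theta_n(k)=0$ for clipped classes.

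Since $\eta(\pi_o,f)=0$, the left side of (A.1) is $\{J_\pm+o(1)\}T_n$, where the sign is that of $T_n$. The right side is $O_p(1)$, so $T_n=O_p(1)$.

If no informative class is tied, then $A_+$ and $A_-$ contain the same informative classes, so $J_+=J_-$ and $\sigma_+=\sigma_-$. Any tied class has $s_{\hat\pi}(k)\to0$. The right side of (A.1) is thus $\sum_{k\ \mathrm{free}}s_kZ_n(k)+o_p(1)$, and Slutsky's lemma completes the proof. □

### B. Proof of Proposition 1.

We saw in Section 2 that Condition A holds at the model and implies local convexity. Here $f=(4,4,1)/9$, $(s_0,s_1,s_2)=(-3,3/2,6)$, $A_+=\{1,2\}$ and $A_-=\{0\}$. Hence $J_+=5$, $J_-=4$, $\sigma_+^2=29/9$ and $\sigma_-^2=20/9$.

Put $y_k=f_n(k)-p_\pi(k)$ and $y^-=\max(-y,0)$. Since $u(x)=\min(x,1)$ for $x\ge0$ and $\sum_kp_\pi(k)s_\pi(k)=0$, the equation $\eta(\pi,f_n)=0$ reads

$$2\pi y_0^-=(1-2\pi)y_1^-+(2-2\pi)y_2^-.$$

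For $0<\pi<1/2$, all three coefficients are positive. As $y_0+y_1+y_2=0$, at a solution either every $y_k$ is zero, or $y_0<0$ and exactly one of $y_1,y_2$ is negative. In either case

$$\min\{G_1(\pi),G_2(\pi)\}=0,\qquad\text{where }G_j(\pi)=-2\pi y_0+(j-2\pi)y_j.$$

When $f_n=f$, the derivative of $G_j$ at $\pi=1/3$ is

$$\tfrac23\,p_{1/3}'(0)-\left(j-\tfrac23\right)p_{1/3}'(j)<0.$$

So, almost surely for large $n$, the function $\min(G_1,G_2)$ is strictly decreasing on a fixed neighborhood of $1/3$. By consistency, $\hat\pi$ is its zero in that neighborhood. Thus $\hat\pi>1/3$ exactly when $G_1(1/3)>0$ and $G_2(1/3)>0$, and

$$\Pr(\hat\pi>1/3)\to\Pr\{Z(1)-2Z(0)>0,\ 2Z(2)-Z(0)>0\}.$$

These two centered Gaussian variables have variances $164/81$ and $68/81$ and covariance $64/81$. Their correlation is $16/\sqrt{697}<1$, so the probability is strictly less than $1/2$. More precisely, the correlation is $\sin a^\circ$ with $a=37.30\ldots$, and the quadrant has probability $(90+a)/360=0.3536\ldots$.

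Finally, for $t>0$ the left side of (2.3) is at least $\Pr(\hat\pi\le1/3)\to0.646\ldots$, whereas $\Phi(t)\to1/2$ as $t\downarrow0$. □

### C. Proof of Theorem 2.

Let $E$ be the space of vectors $z$ which sum to zero and vanish wherever $f$ does. Then $Z_n\in E$ almost surely and $Z$ has a density on $E$. The function $Q$ is continuously differentiable, with

$$L(h,z)=\frac12\frac{\partial Q(h,z)}{\partial h}=bh-\sum_{k=0}^m s_k\tau_k\{z(k)-hf(k)s_k\}.$$

*Part* (i). For $z\in E$ and small $\epsilon=|h|+\|z\|$,

$$\frac{f(k)+z(k)}{p_{\pi_o+h}(k)}=r_k+\frac{z(k)-hf(k)s_k}{p_{\pi_o}(k)}+O(\epsilon^2),$$

$$p_{\pi_o+h}'(k)=p_{\pi_o}(k)s_k+hp_{\pi_o}''(k)+O(\epsilon^2).$$

If $f(k)>0$, then $u(r_k+y)=u(r_k)+\tau_k(y)$ for small $y$. If $f(k)=0$, the ratio stays at zero. Since $\tau_k$ is Lipschitz and positively homogeneous, (2.2) gives

$$\eta(\pi_o+h,f+z)=L(h,z)+O(\epsilon^2).\tag{C.1}$$

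Integrating in $h$ and rescaling, we have, uniformly for bounded $(h,z)$,

$$2n\{H(\pi_o+n^{-1/2}h,f+n^{-1/2}z)-H(\pi_o,f+n^{-1/2}z)\}=Q(h,z)-Q(0,z)+O(n^{-1/2}).$$

By Skorokhod's representation theorem, we may suppose that $(T_n,Z_n)\to(T,Z)$ almost surely along the subsequence. The minimizing property of $\hat\pi$ then gives $Q(T_n,Z_n)\le Q(h,Z_n)+o(1)$ for every $h$, and (i) follows on taking limits.

The sequence $(T_n,Z_n)$ is tight by Theorem 1. To prove (ii) and (iii), it therefore suffices to identify $T$ as a function of $Z$ in every such limit.

*Part* (ii). By (C.1), $L(h,0)=J_\pm h$ according to the sign of $h$. Also $L(h,z)-L(h,0)=O(\|z\|)$ uniformly in $h$. Hence $Q(\cdot,z)$ attains its minimum, and all its minimizers are $O(\|z\|)$. The function $\phi(z)=\min_hQ(h,z)$ is thus locally Lipschitz on $E$, so by Rademacher's theorem it is differentiable almost everywhere.

Let $z$ be a point of differentiability and suppose that $h<h'$ both minimize $Q(\cdot,z)$. The functions $Q(h,\cdot)$ and $Q(h',\cdot)$ lie above $\phi$ and touch it at $z$, so their gradients along $E$ agree there. This means that the numbers

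$$d_k=\frac{\tau_k\{z(k)-hf(k)s_k\}-\tau_k\{z(k)-h'f(k)s_k\}}{f(k)},\qquad f(k)>0,$$

have a common value $d$.

Since $\tau_k$ is nondecreasing, $d\ne0$ would force $s_k$ to have the strict sign of $d$ whenever $f(k)>0$. This is impossible, because

$$0=-\eta(\pi_o,f)=\sum_{k=0}^m\{u(r_k)-c_1\}p_{\pi_o}(k)s_k,$$

and the weights $u(r_k)-c_1$ are nonnegative, vanish when $f(k)=0$, and are positive when $r_k\ge1$, which holds for some $k$.

Hence $d=0$. A free class has $d_k=(h'-h)s_k$, so no informative class is free. Moreover $0=L(h',z)-L(h,z)=b(h'-h)$, so $b=0$. This contradicts the hypothesis of (ii).

*Part* (iii). Now $L(h,Z)$ is the left side of (4.1), and each of its terms is nondecreasing in $h$. The minimizers of $Q(\cdot,Z)$ are therefore the solutions of (4.1), and they form a compact interval $[\alpha,\beta]$ containing $T$.

Suppose that $\alpha<\beta$. Every term of (4.1) is then constant on this interval, so

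$$Z(k)>hf(k)s_k\qquad\text{for all informative $k$ and all }h\in(\alpha,\beta).$$

The quantities $Z(k)-hf(k)s_k$ sum to zero. Hence there is an uninformative class $k_0=m\pi_*$, and $Z(k_0)<0$. In particular, $\alpha=\beta$ if $m\pi_*$ is not an integer.

Fix $h\in(\alpha,\beta)$ and put $\pi_n=\pi_*+n^{-1/2}h$. For large $n$, we have $p_{\pi_n}(k)>f_n(k)$ precisely when $k=k_0$. By (2.4),

$$D\{p_{\hat\pi}(k_0),f_n(k_0)\}\le H(\hat\pi,f_n)\le H(\pi_n,f_n)=D\{p_{\pi_n}(k_0),f_n(k_0)\},$$

so $p_{\hat\pi}(k_0)\le p_{\pi_n}(k_0)$. Since $p_{\pi_*}'(k_0)=0>p_{\pi_*}''(k_0)$, this gives $T^2\ge h^2$. As $h$ was arbitrary, $|T|=\max(|\alpha|,|\beta|)$.

It remains to exclude $\alpha=-\beta\ne0$. When $\alpha<\beta$, the inequalities above show that

$$\alpha=\max_{j:\,s_j<0}\frac{Z(j)}{f(j)s_j},\qquad\beta=\min_{k:\,s_k>0}\frac{Z(k)}{f(k)s_k}.$$

Each pair $(Z(j),Z(k))$ occurring here has a joint density, because $k_0$ is a third class of positive probability. The event therefore has probability zero. □
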